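# Optimal value estimation for contextual bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much data is needed to estimate the value of the optimal policy in a $d$-dimensional linear contextual bandit with subgaussian features. Lee et al. (2023) reached accuracy $\epsilon$ with $\sqrt d\cdot 2^{O(1/\epsilon)}$ rewards, given high-order moments of the features, and conjectured that the exponential factor is unavoidable. We disprove this conjecture: for any fixed number of actions, $O(\sqrt d/\epsilon^2)$ rewards suffice. More generally, with $n$ rewards, $m\ge n$ contexts and no knowledge of the moments, the minimax error is
$$\min\Big\{1,\frac{d^{1/4}}{\sqrt n}\Big\}+\frac{d}{\sqrt{(n+d)(m+d)}},$$
up to a factor $\log m$ in the second term. Under a standard lattice assumption, we also show that no polynomial-time estimator improves on the plug-in rate by any power of $d$. The main tool is a U-statistic of unbounded order whose variance is controlled by inner products of independent feature vectors.

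## 1 Introduction

Before paying for a contextual bandit experiment, one would like to know how well the best policy could do. If its value is low, it is better to change the features or the actions than to continue. The obvious way to find out is to learn a good policy and evaluate it, which in a $d$-dimensional linear model takes order $d/\epsilon^2$ rewards for accuracy $\epsilon$. For the square loss, however, the quality of the best model can be measured from order $\sqrt d$ labels (Dicker, 2014; Kong and Valiant, 2018). Foster, Krishnamurthy and Luo (2019) used this phenomenon for model selection in contextual bandits, with a square loss gap serving as an upper bound on a difference of policy values.

This paper concerns the optimal value $V^\star$ itself. We ask: *can $V^\star$ be estimated from $\sqrt d\cdot\mathrm{poly}(1/\epsilon)$ rewards without a parametric model for the contexts?*

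The difficulty is that $V^\star$ is the expectation of a maximum. For Gaussian contexts it is determined by a few linear and quadratic forms in the unknown parameter, and Kong, Valiant and Brunskill (2020) answered the question by estimating these. In general it depends on moments of every order. Lee et al. (2023) approximated the maximum by a polynomial and estimated each monomial. They retained the $\sqrt d$ dependence at a cost exponential in $1/\epsilon$, conjectured that this cost cannot be removed, and posed the conjecture as an open problem.

We show that the conjecture is false. For a fixed number $K$ of actions, $O(\sqrt d/\epsilon^2)$ rewards suffice, and this is optimal for subgaussian features. The dependence on $K$ also drops from exponential to polynomial. In place of exact moments, our estimator needs only $O(\min\{d/\epsilon^2,d^{3/2}\})$ unlabeled contexts. With no unlabeled contexts, it needs $O(\sqrt d/\epsilon^2+d/\epsilon)$ rewards. This tradeoff is tight up to a logarithmic factor. The estimator is computationally inefficient, and we prove that this is unavoidable if worst-case lattice problems are hard.

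Our starting point is the estimator of Foster et al. (2019). It whitens the features using unlabeled data and then multiplies only *distinct* labeled examples. Its error therefore scales with the inner product of two independent feature vectors, which is of order $\sqrt d$. We carry this out at all orders simultaneously, for a band-limited approximation of the maximum. The variance can then be computed exactly, and the large polynomial coefficients behind the earlier bound cancel.

## 2 Preliminaries

There are $K\ge2$ actions and a known feature map $\phi(x,a)\in\mathbb R^d$. Context-reward pairs are i.i.d., and the reward of action $a$ satisfies
$$y(a)=\langle\theta^\star,\phi(x,a)\rangle+\xi(a),\qquad \mathbb E[\xi(a)\mid x]=0 .$$
Let $\Phi\in\mathbb R^{K\times d}$ have rows $\phi_a=\phi(x,a)$, and let $P$ be its unknown law. For any law $Q$ on $\mathbb R^{K\times d}$, define
$$V_Q(\theta):=\mathbb E_{\Phi\sim Q}\max_a\langle\theta,\phi_a\rangle .$$
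The value of the optimal policy is $V^\star=V_P(\theta^\star)$.

**Optimal value estimation.** The learner receives $m$ contexts $x_1,\dots,x_m$. For each of the first $n\le m$, it chooses an action $a_t$, possibly adaptively, and observes $y_t:=y_t(a_t)$. The other contexts are unlabeled. It outputs an estimate $\widehat V$ of $V^\star$. We ask for success with probability $2/3$. The median of $O(\log(1/\delta))$ independent runs then succeeds with probability $1-\delta$.

**Related work.** Kong et al. (2020) introduced this problem for disjoint linear bandits with Gaussian contexts, or a known mixture of Gaussians. With known covariance, they gave an efficient estimator using $\tilde O(K\sqrt d/\epsilon^2)$ rewards and a nearly matching lower bound. The closest work is that of Lee et al. (2023), who allow well-conditioned subgaussian features. They assume bounded mean rewards and known feature moments up to degree $O(C_K/\epsilon)$, where $C_K$ depends only on $K$. Their sample complexity is
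$$\tilde O\Big(\big(\tfrac{C_K}{K\epsilon}\big)^K\,2^{C_K/\epsilon}\,\frac{K\sqrt d}{\epsilon^5}\Big),$$
and their conjecture appears in Section 3.2 of that paper. To our knowledge this was the best bound with $\sqrt d$ dependence. A recent preprint (arXiv:2612.11476) studies optimal value estimation in linear bandits.

Several of our tools have a history. Estimating a nonsmooth functional through an unbiased estimate of an approximant goes back to Lepski et al. (1999); see also Cai and Low (2011). Hilbert–Schmidt conditions on derivatives appear in Nemirovski (2000). Taylor expansions are combined with U-statistics by Zhou et al. (2021) and Koltchinskii and Li (2023). Our variance formula is an instance of the Fock space isometry for Poisson processes (Last and Penrose, 2011), though we prove it directly.

Our hard instances hide a non-Gaussian direction, as in Diakonikolas et al. (2017) and Bruna et al. (2021). The computational reduction shifts the secret as in Regev (2009), and splits a Gaussian posterior as in Kim et al. (2023).

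**Technical preliminaries and assumptions.** We write $\ell:=\log(2K)$ and use $c,C$ for positive absolute constants. For a tensor, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$ are the entrywise $\ell_2$ and $\ell_1$ norms. The tensor of $j$th derivatives of $F$ is $\nabla^jF$.

Let $\mathcal P$ be the set of laws on $\mathbb R^{K\times d}$ with $\tau$-subgaussian rows:
$$\|\langle v,\phi_a\rangle\|_{L^q}\le\tau\sqrt q\,\|v\|\qquad\text{for all }a\in[K],\ v\in\mathbb R^d,\ q\ge1 .$$
The rows may be uncentered and arbitrarily dependent. An instance is *admissible* if
$$P\in\mathcal P,\qquad \|\theta^\star\|\le1,\qquad \mathbb E[\xi(a)^2\mid x]\le\tau^2,\qquad \Sigma:=\frac1K\sum_a\mathbb E[\phi_a\phi_a^\top]\succeq\gamma^2I .$$
The learner knows $\tau$ and $\gamma$. These conditions follow from those of Foster et al. (2019) and, after rescaling, from those of Lee et al. (2023).

In the algorithm and its analysis we divide features and rewards by $\tau$, so that $\tau=1$ and $\gamma\le\sqrt2$. We restore $\tau$ in Theorem 3 and Corollary 4. Informal rates treat $K,\tau,\gamma$ as constants.

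## 3 Value estimation for linear contextual bandits

Algorithm 1 has three stages. It first computes a rough estimate $\theta_0$ of $\theta^\star$, which matters only when $n\gtrsim d$. It then uses the contexts to select a subgaussian law $Q$ whose value function is close to $V_P$ near $\theta_0$. Finally, it uses fresh rewards to estimate a smoothed version of $V_Q(\theta^\star)$.

To define the smoothing, let $p:=1+\lceil\log K\rceil$. Let $\zeta_1,\dots,\zeta_K$ be i.i.d. copies of $2pW$, where $W$ has density proportional to $(\sin w/w)^{2p}$. For $h>0$, put
$$f_h(z):=h\,\mathbb E_\zeta\log\sum_{a=1}^K e^{z_a/h+\zeta_a},\qquad F_{Q,h}(\theta):=\mathbb E_{\Phi\sim Q}\,f_h(\Phi\theta).$$

> **Algorithm 1** (EstimateValue). Parameters: constants $C_1,C_2$.
>
> 1. If $n=1$ or $m<C_1d/\gamma^4$, return $0$.
> 2. Choose all actions uniformly at random, and write $\psi_t=\phi(x_t,a_t)$. Let $n_0=\lfloor n/2\rfloor$ and $J=\{n_0+1,\dots,m\}$.
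> 3. Let $r=\min\{1,C_1\gamma^{-2}\sqrt{d/n}\}$. If $r=1$, set $\theta_0=0$. Otherwise let $\theta_0$ be the least squares estimate from rounds $n_0+1,\dots,n$.
> 4. Let $\widehat\Sigma$ and $\overline V(\cdot)$ be the empirical versions of $\Sigma$ and $V_P(\cdot)$ on the contexts in $J$.
> 5. Choose $Q\in\mathcal P$ minimizing $\sup_{\|\theta-\theta_0\|\le r}|V_Q(\theta)-\overline V(\theta)|$ to within $1/m$.
> 6. Set $\nu=n_0/100$ and $h^2=C_2\gamma^{-4}K^{3/2}\sqrt{d+K}/\nu$. For $t\le n_0$, set $U_t=(y_t-\langle\theta_0,\psi_t\rangle)\widehat\Sigma^\dagger\psi_t$.
> 7. Return the output of Algorithm 2 for $F=F_{Q,h}(\theta_0+\cdot)$, or $0$ if it requests more than $n_0$ vectors.

### 3.1 Key idea: Sublinear sample complexity at every order

The squared norm of a mean can be estimated from $\sqrt d$ samples because its Hessian has Hilbert–Schmidt norm of order $\sqrt d$. Our first lemma gives a corresponding bound for every derivative of the smoothed value.

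**Lemma 1.** *For all $Q\in\mathcal P$, $h>0$, $\theta\in\mathbb R^d$ and $j\ge1$, we have $|F_{Q,h}(\theta)-V_Q(\theta)|\le21h\ell$ and*
$$\|\nabla^jF_{Q,h}(\theta)\|_{\rm HS}^2\le h^2\,j!\,\Big(\frac{115K^{3/2}\sqrt{d+K}}{h^2}\Big)^j .$$

Any function with such derivative bounds can be estimated without bias. We take its Taylor series at the origin and replace each power of the argument by a product of distinct samples.

> **Algorithm 2** (EstimateFunctional). Input: a smooth function $F$, a rate $\nu>0$, and i.i.d. vectors $U_1,U_2,\dots$
>
> Draw $N\sim\mathrm{Poisson}(\nu)$ and return
> $$H(F):=\sum_{k=0}^N\ \nu^{-k}\sum_{1\le i_1<\dots<i_k\le N}\nabla^kF(0)[U_{i_1},\dots,U_{i_k}].$$

For $F(\theta)=\|\theta\|^2$ this is $2\nu^{-2}\sum_{i<j}\langle U_i,U_j\rangle$, a Poissonized form of the statistic of Foster et al. (2019).

**Theorem 2.** *Suppose $\|\nabla^jF(\theta)\|_{\rm HS}^2\le A^2j!\Lambda^j$ for all $\theta$ and all $j\ge1$. Let $\mu=\mathbb EU_1$ and $S=\mathbb E[U_1U_1^\top]\preceq s^2I$. If $\nu\ge4s^2\Lambda$, then $\mathbb EH(F)=F(\mu)$ and*
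$$\operatorname{Var}H(F)=\sum_{j\ge1}\frac{\|(S^{1/2})^{\otimes j}\nabla^jF(\mu)\|_{\rm HS}^2}{j!\,\nu^j}\le\frac{A^2}3 .$$

The estimator is built from derivatives at $0$, but its variance involves only derivatives at $\mu$. Individual degrees can have exponentially large variance, and their fluctuations cancel in the sum. Bounding the monomials separately loses this cancellation.

### 3.2 Main result

**Theorem 3.** *For sufficiently large absolute constants $C_1,C_2$, every admissible instance, and all $m\ge n\ge1$, Algorithm 1 satisfies with probability at least $2/3$*
$$|\widehat V-V^\star|\le C\left(\frac{\tau^3}{\gamma^2}\cdot\frac{K^{3/4}\ell\,(d+K)^{1/4}}{\sqrt n}+\frac{\tau^5}{\gamma^4}\cdot\frac{\sqrt\ell\,d}{\sqrt{(n+d)(m+d)}}\right).$$

The bound has three consequences worth recording.

- Accuracy $\epsilon$ is attained with $O(\sqrt d/\epsilon^2)$ rewards and $O(\min\{d/\epsilon^2,d^{3/2}\})$ unlabeled contexts.
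- Without unlabeled contexts, $O(\sqrt d/\epsilon^2+d/\epsilon)$ rewards suffice. This is still fewer than the $d/\epsilon^2$ used to learn a policy.
- The mean rewards need not be bounded, and no margin between actions is required.

**Known moments.** The conjecture of Lee et al. (2023) concerns a model in which moments are supplied instead of unlabeled data. It fails in that model, even when the moments are limited to degree $O_K(1/\epsilon)$.

**Corollary 4.** *Let $\epsilon\le\tau$, and consider an admissible instance with $|\langle\theta^\star,\phi_a\rangle|\le\tau$ almost surely for every $a$. Given the joint moments of $\Phi$ up to degree $CK\ell\tau/\epsilon$, one can estimate $V^\star$ to accuracy $\epsilon$, with probability at least $2/3$, from*
$$O\Big(\frac{\tau^6}{\gamma^4}\cdot\frac{K^{3/2}\ell^2\sqrt{d+K}}{\epsilon^2}\Big)$$
*rewards and no unlabeled contexts. Without boundedness, the same holds given moments up to degree $C(K\ell\tau/\epsilon)^2$.*

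### 3.3 Proof sketch

We take $K$ constant here; full proofs are in Appendix B. The squared Hilbert–Schmidt norm of $\nabla^jF_{Q,h}$ is an expectation over two independent feature matrices. It contains $j$ inner products between their rows, each of order $\sqrt d$, and two derivatives of $f_h$. Because $f_h$ is band-limited, its derivatives grow only geometrically in $j$. This gives Lemma 1. Theorem 2 then allows $h^2\asymp\sqrt d/n$, at which point the bias and standard deviation are both $O(h)$.

The empirical context distribution cannot serve as $Q$. Two draws from it coincide with probability about $1/m$, and their inner product is then of order $d$, which ruins the bound for large $j$. Step 5 avoids this problem. Theorem 2 requires no relationship between $F$ and the law of the samples, so $Q$ only has to be subgaussian and have the right value function. Uniform convergence on a ball of radius $r$ provides such a law, with error $O(r\sqrt{d/m}+1/\sqrt m)$. This accounts for the second term in Theorem 3.

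## 4 Lower bounds

Throughout this section, $\tau=2$ and $\gamma=1/10$. Proofs are in Appendix C.

**Theorem 5.** *For all $K\ge2$, $d\ge1$, $m\ge n\ge1$ and every estimator, there is an admissible instance on which, with probability at least $2/5$,*
$$|\widehat V-V^\star|\ge c\left(\min\Big\{1,\frac{d^{1/4}}{\sqrt n}\Big\}+\frac1{\log(2m)}\cdot\frac d{\sqrt{(n+d)(m+d)}}\right).$$

The constant estimate $0$ has error $O(1)$, so Theorems 3 and 5 establish the rate in the abstract. The first term is the familiar detection bound (Ingster et al., 2010; Kong et al., 2020). The second identifies a regime in which exponential dependence does occur: an estimator with $m\le d$ contexts and no moment information needs $2m\ge e^{c/\epsilon}$.

**Computational hardness.** In the continuous learning with errors problem $\mathrm{CLWE}_k$, one receives i.i.d. pairs $(x,b)$ with $x\sim N(0,I_k)$ and must distinguish two cases.

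- *Null:* $b$ is uniform modulo $1$ and independent of $x$.
- *Planted:* $b=\sqrt k\langle w,x\rangle+e \bmod 1$. Here $w$ is a uniformly random unit vector shared by all samples, and $e\sim N(0,k^{-2})$ is fresh noise.

Bruna et al. (2021) show that a polynomial-time distinguisher yields polynomial-time quantum algorithms for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. In their normalization, the result requires frequency at least $2\sqrt k$, noise width below $1$, and a polynomially bounded ratio of the two. Our parameters correspond to frequency $\sqrt{2\pi k}$ and width $\sqrt{2\pi}/k$. As usual for this problem, we work with real arithmetic.

**Theorem 6.** *There are constants $c,k_0$ such that the following holds for $k_0\le k\le c\sqrt d$. Suppose an estimator has error at most $\frac ck\min\{1,\sqrt{d/n}\}$, with probability $2/3$, on every admissible instance with $K=2$. Then $\mathrm{CLWE}_k$ can be solved with advantage $1/4$ using $m$ samples, one call to the estimator, and $\mathrm{poly}(d,m)$ additional time.*

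Assume that these lattice problems are hard. Fix $\alpha\in(0,1)$ and efficiently computable, polynomially bounded sample sizes $n(d)\le m(d)$. Taking $d=\lceil k^{3/\alpha}\rceil$ shows that no polynomial-time estimator has error $d^{-\alpha}\min\{1,\sqrt{d/n}\}$ for all large $d$. The plug-in estimate $\overline V(\theta_0)$ has error $O(\min\{1,\sqrt{d/n}\})$, so it is nearly optimal among efficient estimators.

For example, at $\epsilon=d^{-0.01}$, Algorithm 1 needs $O(d^{0.52})$ rewards. An efficient estimator cannot succeed with $d$ rewards and polynomially many contexts.

## 5 Discussion

For a fixed number of actions, subgaussian contexts require the same order of rewards as Gaussian ones. What they add is a need for more contexts and more computation. Three questions remain.

1. What is the right dependence on $K$? We do not claim that $K^{3/2}$ is optimal, and we do not know whether a polylogarithmic bound holds.
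2. Can the factor $\log m$ between Theorems 3 and 5 be removed?
3. Our hard instances have unbounded mean rewards. Does almost sure boundedness allow a rate better than that of Corollary 4?

## A Preliminaries for main results

### A.1 Properties of subgaussian features

We use two standard facts (Vershynin, 2018).

- The empirical second moment matrix of $N\ge d$ i.i.d. $1$-subgaussian vectors has expected spectral error at most $C\sqrt{d/N}$.
- If a continuous process $Z$ on $\mathbb R^d$ has $L\|\theta-\theta'\|$-subgaussian increments, Dudley's inequality gives $\mathbb E\sup_{\|\theta-\theta^\star\|\le R}|Z(\theta)-Z(\theta^\star)|\le CLR\sqrt d$.

**Lemma 7.** *Let $\Phi,\Phi'$ be independent with law $Q\in\mathcal P$.*

1. *For every $v$, the variable $\|\Phi v\|_\infty$ is $C\sqrt\ell\|v\|$-subgaussian. In particular, $V_Q$ is $C\sqrt\ell$-Lipschitz.*
2. *The variable $M:=\max_{a,b}|\langle\phi_a,\phi_b'\rangle|$ satisfies $\|M\|_{L^j}\le21\sqrt{(j+K)(j+K+d)}$ for all $j\ge1$.*

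**Proof.** For the first claim, bound the $L^q$ norm by the $L^{q+\ell}$ norm and the maximum by a sum. This gives $K^{1/(q+\ell)}\sqrt{q+\ell}\,\|v\|\le e\sqrt{2q\ell}\,\|v\|$.

For the second, take a $1/2$-net of the sphere with at most $5^d$ points. The same argument in $L^{q+d}$ shows that the Euclidean norm of $\phi_b'$ has $L^q$ norm at most $10\sqrt{q+d}$. Conditioning on $\Phi'$ gives $\|\langle\phi_a,\phi_b'\rangle\|_{L^q}\le10\sqrt{q(q+d)}$. With $q=j+K$, we obtain
$$\|M\|_{L^j}\le\|M\|_{L^q}\le10K^{2/q}\sqrt{q(q+d)}.$$
Finally, $K^{2/q}\le K^{2/K}\le e^{2/e}<2.1$. ∎

### A.2 Smoothing the maximum

**Lemma 8.** *For all $z\in\mathbb R^K$ and $j\ge1$,*
$$|f_h(z)-\max_az_a|\le21h\ell,\qquad\|\nabla^jf_h(z)\|_1\le h^{1-j}\min\{j,K\}^j .$$

**Proof.** Since $f_h(z)=hf_1(z/h)$, assume $h=1$. Write $\mathrm{lse}(z)=\log\sum_ae^{z_a}$.

*Approximation.* For $|w|\le p^{-1/2}$ we have $(\sin w/w)^{2p}\ge(1-\frac1{6p})^{2p}\ge\frac23$. Hence the normalizing constant of the density of $W$ is at least $p^{-1/2}$. As $p\ge2$,
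$$\mathbb E\big[|W|\mathbf 1\{|W|>3\}\big]\le2\sqrt p\int_3^\infty w^{1-2p}dw=\frac{\sqrt p}{p-1}9^{1-p}\le\frac2K .$$
Thus $\mathbb E\|\zeta\|_\infty\le2p(3+2)\le20\ell$. The first claim follows because $0\le\mathrm{lse}(z)-\max_az_a\le\log K$.

*The bound $j^j$.* Let $I$ be a random action with $\Pr(I=a)\propto e^{z_a}$. The derivatives of $\mathrm{lse}$ are joint cumulants of the indicators $\mathbf 1\{I=a\}$. Summing over partitions $\pi$ of $[j]$,
$$\partial_{a_1}\cdots\partial_{a_j}\mathrm{lse}(z)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\Pr(I=a_i\text{ for all }i\in B).$$
For each $\pi$, the product sums to $1$ over $(a_1,\dots,a_j)$. Therefore $\|\nabla^j\mathrm{lse}\|_1\le\sum_\pi|\pi|!\le j^j$, since ordered partitions inject into maps $[j]\to[j]$. Averaging over $\zeta$ preserves this bound.

*The bound $K^j$.* The density of $\zeta_a$ has Fourier transform supported in $[-1,1]$. Every derivative of $f_1$ of positive order is, in each coordinate, a bounded function convolved with this density. Bernstein's inequality states that a bounded function $u$ with spectrum in $[-1,1]$ satisfies $\|u'\|_\infty\le\|u\|_\infty$. Starting from $|\partial_af_1|\le1$, induction bounds each of the $K^j$ entries of $\nabla^jf_1$ by $1$. ∎

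## B Proofs from Section 3

### B.1 Proof of Lemma 1

The approximation bound follows from Lemma 8. The derivatives of $f_h$ are bounded and $\Phi$ has all moments, so we may differentiate under the expectation:
$$\nabla^jF_{Q,h}(\theta)=\mathbb E\sum_{\mathbf a\in[K]^j}\partial_{\mathbf a}f_h(\Phi\theta)\,\phi_{a_1}\otimes\dots\otimes\phi_{a_j}.$$
Taking the inner product with the same expression for an independent copy $\Phi'$ gives
$$\begin{aligned}\|\nabla^jF_{Q,h}(\theta)\|_{\rm HS}^2&=\mathbb E\sum_{\mathbf a,\mathbf b}\partial_{\mathbf a}f_h(\Phi\theta)\,\partial_{\mathbf b}f_h(\Phi'\theta)\prod_{i=1}^j\langle\phi_{a_i},\phi'_{b_i}\rangle\\&\le h^{2-2j}\min\{j,K\}^{2j}\,\mathbb EM^j .\end{aligned}$$
Checking the cases $j\le K$ and $j\ge K$ separately shows that
$$\min\{j,K\}^2\sqrt{(j+K)(j+K+d)}\le2jK^{3/2}\sqrt{d+K}.$$
Now apply Lemma 7, together with $j^j\le e^jj!$ and $42e\le115$. ∎

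### B.2 Proof of Theorem 2

For a smooth function $G$, define the sequence of tensors
$$T(G):=\Big((j!\nu^j)^{-1/2}(S^{1/2})^{\otimes j}\nabla^jG(\mu)\Big)_{j\ge0}.$$
Square-summable sequences of this kind form a Hilbert space under the sum of the entrywise inner products.

**Polynomials.** For integrable i.i.d. variables $Y_i$ independent of $N$, we have $\mathbb E\prod_{i\le N}Y_i=e^{\nu(\mathbb EY_1-1)}$. Hence, for $v,w\in\mathbb R^d$ and real $\alpha,\beta$,
$$\mathbb E\prod_{i\le N}\Big(1+\frac{\alpha\langle v,U_i\rangle}\nu\Big)\Big(1+\frac{\beta\langle w,U_i\rangle}\nu\Big)=\exp\Big(\alpha\langle v,\mu\rangle+\beta\langle w,\mu\rangle+\frac{\alpha\beta\,v^\top Sw}\nu\Big).$$
The left side remains finite when every summand is replaced by its absolute value, so we may compare coefficients of $\alpha^k\beta^{k'}$. For $G=\langle v,\cdot\rangle^k/k!$ and $G'=\langle w,\cdot\rangle^{k'}/k'!$, this yields
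$$\mathbb E[H(G)H(G')]=\sum_{j\le\min\{k,k'\}}\frac{(v^\top Sw)^j}{j!\nu^j}\frac{\langle v,\mu\rangle^{k-j}}{(k-j)!}\frac{\langle w,\mu\rangle^{k'-j}}{(k'-j)!}=\langle T(G),T(G')\rangle.\tag{1}$$
Powers of linear forms span the polynomials, so $\mathbb E[H(G)H(G')]=\langle T(G),T(G')\rangle$ for all polynomials. Taking $G'=1$ gives $\mathbb EH(G)=G(\mu)$.

**Passing to the limit.** Let $F_k(\theta)=\nabla^kF(0)[\theta,\dots,\theta]/k!$ and $t=s^2/\nu$. For $k\ge1$, identity (1) gives
$$\begin{aligned}\mathbb EH(F_k)^2=\|T(F_k)\|^2&\le A^2k!\Lambda^k\sum_{j=0}^k\frac{t^j\|\mu\|^{2(k-j)}}{j!\,((k-j)!)^2}\\&=A^2(\Lambda t)^k\sum_{j=0}^k\binom kj\frac{(\|\mu\|^2/t)^{k-j}}{(k-j)!}\le A^2(2\Lambda t)^ke^{\|\mu\|^2/t}.\end{aligned}$$
Since $2\Lambda t\le1/2$, both $\sum_kH(F_k)$ and $\sum_kT(F_k)$ converge in their Hilbert spaces.

The first sum equals $H(F)$, because its terms vanish for $k>N$. For the second, fix $j$. The Taylor remainder of order $i$ for $\nabla^jF(\mu)$ has norm at most $A\sqrt{(i+j)!\Lambda^{i+j}}\,\|\mu\|^i/i!$, which tends to zero. Thus the second sum equals $T(F)$.

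Taking limits gives $\mathbb EH(F)=F(\mu)$ and $\mathbb EH(F)^2=\|T(F)\|^2$. Removing the term $j=0$ proves the variance formula. Its value is at most $A^2\sum_{j\ge1}(\Lambda t)^j\le A^2/3$. ∎

### B.3 Proof of Theorem 3

If the algorithm stops in Step 1, its error is $|V^\star|\le C\sqrt\ell$ by Lemma 7, which is within the claimed bound. Assume from now on that $n\ge2$ and $m\ge C_1d/\gamma^4$.

Step 5 can be performed measurably. The family $\{V_Q:Q\in\mathcal P\}$ is separable for uniform convergence on compact sets, so one may take the first suitable member of a fixed countable dense subfamily.

**Lemma 9.** *With probability at least $0.95$ over the data indexed by $J$:*

1. $\|\theta_0-\theta^\star\|\le r$.
2. $\|\widehat\Sigma-\Sigma\|\le C\sqrt{d/m}$ *and* $\widehat\Sigma\succeq\gamma^2I/2$.
3. $\sup_{\|\theta-\theta^\star\|\le2r}|\overline V(\theta)-V_P(\theta)|\le\Delta:=C\sqrt{\ell/m}\,(1+r\sqrt d)$.

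**Proof.** The first claim is trivial if $r=1$. Otherwise $n>C_1^2d/\gamma^4$. The $n-n_0\ge n/2$ vectors $\psi_t$ used for least squares are subgaussian with second moment $\Sigma$. Their empirical second moment is therefore at least $\gamma^2I/2$ with probability $0.99$.

The average of $\xi_t(a_t)\psi_t$ over these rounds has mean squared norm at most $4d/n$, so its norm is at most $20\sqrt{d/n}$ with probability $0.99$. On both events, $\|\theta_0-\theta^\star\|\le40\gamma^{-2}\sqrt{d/n}\le r$.

For the second claim, apply the expected spectral error bound to each action, average, and use Markov's inequality with failure probability $0.01$. Here $|J|\ge m/2$, and the eigenvalue bound follows for large $C_1$.

For the third, put $Z=\overline V-V_P$. By Lemma 7 and independence, $Z$ has $C\sqrt{\ell/m}\,\|\theta-\theta'\|$-subgaussian increments. Since $Z(0)=0$, we also have $\mathbb E|Z(\theta^\star)|\le C\sqrt{\ell/m}$. Dudley's and Markov's inequalities give the claim with probability $0.99$. ∎

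**Final bound.** Condition on data indexed by $J$ that satisfy Lemma 9. This fixes $\theta_0$, $\widehat\Sigma$ and $Q$.

The ball in Step 5 contains $\theta^\star$ and lies within distance $2r$ of it. Since $P$ is a candidate in that step,
$$|V_Q(\theta^\star)-V^\star|\le2\Delta+1/m.\tag{2}$$

The vectors $U_t$ are conditionally i.i.d. with mean $\mu=\widehat\Sigma^{-1}\Sigma(\theta^\star-\theta_0)$. We have $\theta_0+\mu-\theta^\star=\widehat\Sigma^{-1}(\Sigma-\widehat\Sigma)(\theta^\star-\theta_0)$, so Lemma 7 gives
$$|V_Q(\theta_0+\mu)-V_Q(\theta^\star)|\le C\gamma^{-2}r\sqrt{\ell d/m}.\tag{3}$$

For a unit vector $v$, the noise assumption and Cauchy–Schwarz give
$$\mathbb E\langle v,U_t\rangle^2\le\mathbb E\big[(\langle\theta^\star-\theta_0,\psi_t\rangle^2+1)\langle\widehat\Sigma^{-1}v,\psi_t\rangle^2\big]\le(16+2)\cdot4\gamma^{-4}.$$
By Lemma 1, Theorem 2 therefore applies with $A=h$ and $s^2=72\gamma^{-4}$ once $C_2\ge4\cdot72\cdot115$.

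For the analysis, extend $(U_t)$ to an infinite i.i.d. sequence. Markov's inequality gives $\Pr(N>n_0)\le0.01$. Chebyshev's inequality gives $\Pr(|H(F)-F(\mu)|>2h)\le1/12$. Outside these two events,
$$|\widehat V-V_Q(\theta_0+\mu)|\le2h+21h\ell.\tag{4}$$

Adding (2)–(4), with overall probability greater than $2/3$ the error is at most
$$C\big(h\ell+\sqrt{\ell/m}+\gamma^{-2}r\sqrt{\ell d/m}\big).$$
The middle term is $O(h\ell)$ because $m\ge n$. Substitute the value of $h$, use $r\le C\gamma^{-2}\sqrt{d/(n+d)}$ and $m\ge d$, and restore $\tau$. ∎

Lemmas 7 and 9 also give $|\overline V(\theta_0)-V^\star|\le\Delta+C\sqrt\ell\,r=O(\sqrt\ell\,r)$. This is the plug-in bound used in Section 4.

### B.4 Proof of Corollary 4

Let $h=c\epsilon/\ell\le1$. Suppose moments are known up to an even degree $t\ge2$, and choose any $Q\in\mathcal P$ with those moments. Such a law exists because $P$ is one.

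Apply Algorithm 2 to $F_{Q,h}$ with $U_i=y_i\Sigma^{-1}\psi_i$ and $\nu=n/100$. Now $\mu=\theta^\star$. As in (4), the stated number of rewards estimates $F_{Q,h}(\theta^\star)$ to within $2h$ with probability at least $2/3$.

The derivatives of $s\mapsto F_{Q,h}(s\theta^\star)-F_{P,h}(s\theta^\star)$ of order less than $t$ vanish at $0$. Let $B=\max_a\|\langle\theta^\star,\phi_a\rangle\|_{L^t}$, which is the same under $P$ and $Q$ because $t$ is even. Under either law, $\mathbb E\|\Phi\theta^\star\|_\infty^t\le KB^t$. Taylor's theorem and Lemma 8 give
$$|F_{Q,h}(\theta^\star)-F_{P,h}(\theta^\star)|\le\frac{h^{1-t}K^t\cdot2KB^t}{t!}\le2hK\Big(\frac{eKB}{ht}\Big)^t .$$

With bounded mean rewards, $B\le1$ and we take $t\ge e^2K/h$. In general, $B\le\sqrt t$ and we take $t\ge(e^2K/h)^2$. In both cases the right side is at most $2hKe^{-t}\le2h$. By Lemma 1, the total error is at most $4h+21h\ell\le\epsilon$. ∎

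## C Proofs from Section 4

### C.1 Proof of Theorem 5

We use Le Cam's method. Suppose $V^\star$ is constant under each of two priors on instances, the two values differ by $\delta$, and the data laws are within $1/5$ in total variation. Then every estimator errs by at least $\delta/2$, with probability at least $2/5$, on some instance. It suffices to prove each term of the theorem separately.

Take two actions with features $\pm x$ and rewards $\pm y$, duplicating an action if $K>2$. Every action reveals $y$, so adaptivity is irrelevant, and $V^\star=\mathbb E|\langle\theta^\star,x\rangle|$.

Below, $u$ is uniform on the unit sphere. We use the standard bound $\Pr(|\langle u,v\rangle|>t)\le2e^{-dt^2/2}$ for a fixed unit vector $v$.

**The first term.** Let $x\sim N(0,I)$ and $r^2=c\min\{1,\sqrt d/n\}\le1/2$. Compare $\theta^\star=0$ and noise $N(0,1)$ against $\theta^\star=ru$ and noise $N(0,1-r^2)$. The values differ by $r\sqrt{2/\pi}$, and the unlabeled contexts carry no information.

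By Mehler's formula, the one-sample likelihood ratio is $\sum_jr^j\mathsf h_j(\langle u,x\rangle)\mathsf h_j(y)$, where the $\mathsf h_j$ are the orthonormal Hermite polynomials. Hence, for independent $u,u'$,
$$1+\chi^2=\mathbb E(1-r^2\langle u,u'\rangle)^{-n}\le\mathbb E\exp\big(2c\sqrt d\,|\langle u,u'\rangle|\big).$$
The right side tends to $1$ as $c\to0$, uniformly in $d$. This proves the first term.

**The second term.** If $m>e^{d/64}$, the second term is $O(1/\sqrt n)$ and is dominated by the first. Otherwise set
$$r=\tfrac1{12}\min\{1,\sqrt{d/n}\},\qquad\eta=\tfrac1{12}\min\{1,\sqrt{d/m}\},\qquad\omega^2=C_0\log(2m),$$
with $C_0\ge12$ a large constant. Let $g(z)=\cos(\omega z)-e^{-\omega^2/2}$. Then $|g|\le2$ and $\mathbb Eg(Z)=0$ for $Z\sim N(0,1)$.

Under both priors, $\theta^\star=ru$ and the noise is $N(0,1)$. Under the first, $x\sim N(0,I)$. Under the second, $x$ has density $1+\eta g(\langle u,x\rangle)$ relative to $N(0,I)$. This ratio lies in $[5/6,7/6]$, so all the instances are admissible.

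*Separation.* Let $\varphi$ be the standard normal density. Integrating by parts three times gives
$$\mathbb E[|Z|\cos(\omega Z)]=2\int_0^\infty z\varphi(z)\cos(\omega z)\,dz=-\frac{2\varphi(0)}{\omega^2}+O(\omega^{-3}).$$
For large $C_0$, the two values therefore differ by $r\eta\,\big|\mathbb E[|Z|g(Z)]\big|\ge cr\eta/\omega^2$. This has the required order.

*A hybrid argument.* Let $\mathsf H_i$ be the data law, averaged over $u$, when only the first $i$ contexts are perturbed. To compare $\mathsf H_{i-1}$ and $\mathsf H_i$, reveal a reward for sample $i$ even if it is unlabeled. This can only increase the distance.

Let $\mathcal Z$ denote all the other samples. The pair $(u,\mathcal Z)$ has the same law in both hybrids. Put $z=\langle u,x\rangle$ and $L_u(x,y)=e^{ryz-r^2z^2/2}$. With $(x,y)\sim N(0,I_{d+1})$, Cauchy–Schwarz gives
$$\mathrm{TV}(\mathsf H_{i-1},\mathsf H_i)\le\frac\eta2\,\mathbb E_{\mathcal Z}\mathbb E_{x,y}\big|\mathbb E_{u\mid\mathcal Z}[g(z)L_u(x,y)]\big|\le\frac\eta2\sqrt{\mathbb E\,\kappa(\langle u,u'\rangle)}.\tag{5}$$
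Here $u,u'$ are independent draws from the posterior given $\mathcal Z$. The function $\kappa$ is
$$\kappa(\rho):=\mathbb E[g(Z)g(Z')e^{r^2ZZ'}],$$
where $Z,Z'$ are standard normals with correlation $\rho$.

*Bounding $\kappa$.* We have $\mathbb Ee^{r^2ZZ'}\le\mathbb Ee^{r^2Z^2}\le1+2r^2\le3/2$. Thus $|\kappa|\le6$ everywhere.

If $|\rho|\le1/2$, tilting the law of $(Z,Z')$ by $e^{r^2ZZ'}$ gives a centered Gaussian measure with mass at most $3/2$ and covariance at least $I/3$. Expand $g(z)g(z')$ into the exponentials $e^{i\omega(sz+s'z')}$ with $s,s'\in\{0,\pm1\}$. The constant term is $e^{-\omega^2}$. The other coefficients have absolute sum at most $3$, and each corresponding exponential has normalized expectation at most $e^{-\omega^2/6}$. Consequently,
$$|\kappa(\rho)|\le6e^{-\omega^2/6}\qquad\text{for }|\rho|\le1/2.$$

*Bounding the overlap.* Let $R$ be the law under which all entries of $\mathcal Z$ are independent standard normals. Let $\mathcal L_u$ be the density of $\mathcal Z$ given $u$, relative to $R$.

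In $\mathbb E_R\mathcal L_u^2$, an unlabeled sample contributes a factor at most $1+4\eta^2$. A perturbed labeled sample contributes
$$\mathbb E[(1+\eta g(Z))^2e^{r^2Z^2}]\le1+4\eta^2+3r^2,$$
and an unperturbed one satisfies the same bound. Hence $\mathbb E_R\mathcal L_u^2\le e^{4m\eta^2+3nr^2}\le e^{d/16}$.

The vector $u'$ is generated from $\mathcal Z$ alone, so under $R$ it is independent of $u$. Changing measure and applying Cauchy–Schwarz,
$$\Pr(|\langle u,u'\rangle|>1/2)\le\big(e^{d/16}\cdot2e^{-d/8}\big)^{1/2}=\sqrt2\,e^{-d/32}.$$

Combining these estimates gives $\mathbb E\kappa\le6e^{-\omega^2/6}+9e^{-d/32}\le15/m^2$. Summing (5) over $i$ yields $\mathrm{TV}(\mathsf H_0,\mathsf H_m)\le\sqrt{15}/24<1/5$. ∎

### C.2 Proof of Theorem 6

Set $d'=d-1$, $\omega=2\sqrt k$ and $r=10^{-3}\min\{1,\sqrt{d'/n}\}$. We represent residues modulo $1$ in $[-1/2,1/2)$.

**The instances.** Draw $u\sim N(0,I_{d'}/d')$. A context is a pair $(x,b)$ with $x\sim N(0,I_{d'})$. In the null instance, $b$ is uniform and independent of $x$. In the planted instance, $b=\omega\langle u,x\rangle+e\bmod1$ with $e\sim N(0,k^{-2})$. In both,
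$$\phi_1=(x,0),\qquad\phi_2=(0,b),\qquad\theta^\star=r\,(u,1/\omega),$$
and the reward noise is independent $N(0,1)$.

By Chebyshev's inequality, $|\|u\|-1|\le15/\sqrt{d'}$ with probability at least $0.99$. Call such a $u$ typical, and write $Z=\omega\langle u,x\rangle$.

For typical $u$, the density of $b$ is at most $2$. Indeed, wrapping a Gaussian density modulo $1$ gives at most one plus its maximum. Hence $\mathbb Eb^2\ge1/48$ and $\Sigma=\frac12\mathrm{diag}(I,\mathbb Eb^2)\succeq I/100$. The other admissibility conditions are immediate. Since $Z$ and $b$ are both symmetric,
$$V^\star=\frac r\omega\,\mathbb E\max\{Z,b\}=\frac r{2\omega}\,\mathbb E|Z-b|.$$

**Separation.** For typical $u$, the density of $Z$ is at least $1/(3\omega)$ on $[-1/2,1/2]$. In the null instance, integrating over $b$ gives
$$\mathbb E|Z-b|=\mathbb E|Z|+\mathbb E(1/2-|Z|)_+^2\ge\mathbb E|Z|+\frac1{36\omega}.$$

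In the planted instance, $Z-b=\lfloor Z+e\rceil-e$, where $\lfloor\cdot\rceil$ rounds to the nearest integer. The Gaussian tail $t\mapsto\Pr(|Z+e|\ge t)$ is convex on $[0,\infty)$, so its midpoint sum is at most its integral:
$$\mathbb E|\lfloor Z+e\rceil|=\sum_{j\ge1}\Pr(|Z+e|\ge j-\tfrac12)\le\mathbb E|Z+e|.$$
Thus $\mathbb E|Z-b|\le\mathbb E|Z|+2/k$.

For $k_0$ large, $2/k\le1/(100\omega)$. For $c$ small, the condition $k\le c\sqrt d$ gives
$$\big|\mathbb E|Z|-\omega\sqrt{2/\pi}\big|\le\frac{12\omega}{\sqrt{d'}}\le\frac1{400\omega}.$$
So $\mathbb E|Z-b|-\omega\sqrt{2/\pi}$ is at least $1/(40\omega)$ in the null instance and at most $1/(80\omega)$ in the planted one. The values $V^\star$ therefore lie on opposite sides of a known interval of length $r/(640k)$. For $c$ small, an estimate with the assumed accuracy determines the side.

**Simulation.** Given $\mathrm{CLWE}_k$ samples $(x_i^0,b_i^0)_{i\le m}$, proceed as follows.

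1. Draw a Haar orthogonal matrix $O$ of order $d'$. Set $x_i=O(x_i^0,x_i^1)$, with fresh $x_i^1\sim N(0,I_{d'-k})$. Let $X$ have rows $x_1,\dots,x_n$.
2. Draw $\varrho\ge0$ with $\varrho^2\sim\chi^2_{d'}/(2d')$. Abort if $\varrho<1/2$ or $r\|X\|>\sqrt{d'}$. Otherwise set $v_1=\sqrt{\varrho^2-1/4}\;O\mathbf e_{k+1}$, where $\mathbf e_{k+1}$ is a standard basis vector.
3. Draw $y\sim N(0,I_n+r^2XX^\top/d')$, and put $\Gamma=(d'I+r^2X^\top X)^{-1}$. Draw $v_2\sim N\big(r\Gamma X^\top y,\ \Gamma-I/(2d')\big)$. This covariance is positive semidefinite by Step 2.
4. Set $b_i=b_i^0+\omega\langle v_1+v_2,x_i\rangle\bmod1$.
5. Run the estimator on the contexts $(x_i,b_i)$. In round $i\le n$, answer action 1 with $y_i$. Answer action 2 with $rb_i/\omega$ plus fresh standard normal noise.

Since $\mathbb E\|X\|\le\sqrt n+\sqrt{d'}$, Markov's and Chebyshev's inequalities bound the probability of aborting by $0.002+8/d'\le0.01$.

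To identify the simulated law, let $w$ be the CLWE secret. In the null case, let it be an unused uniform unit vector. Define
$$v_0=O(w/2,0),\qquad u=v_0+v_1+v_2.$$
The vector $v_0+v_1$ has norm $\varrho$ and a uniform direction. Apart from the abort event, it thus has law $N(0,I/(2d'))$. Given $(O,w,\varrho)$, the $x_i$ are i.i.d. standard normal, so $v_0+v_1$ is independent of $((x_i)_{i\le m},y)$.

It follows that the conditional law of $u$ given $((x_i)_{i\le m},y)$ is $N(r\Gamma X^\top y,\Gamma)$. This is exactly the posterior in the model $u\sim N(0,I/d')$, $y=rXu+N(0,I_n)$, and Step 3 draws $y$ from that model's marginal. Hence $(u,(x_i),y)$ has the joint law specified by the instances.

In the planted case, $\omega\langle v_0,x_i\rangle=\sqrt k\langle w,x_i^0\rangle$. So $b_i=\omega\langle u,x_i\rangle+e_i\bmod1$, with $e_i$ independent of $(u,(x_i),y)$. In the null case, the $b_i$ are uniform and independent of $(u,(x_i),y)$.

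In each case, the simulation is therefore within $0.01$ in total variation of the corresponding random instance. Thresholding $\widehat V$ at the midpoint of the separating interval is correct with probability at least $0.99\cdot\frac23-0.01=0.65$ in both cases. The distinguishing advantage exceeds $1/4$. ∎
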